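\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Splitting Proximal Point Algorithms in Arbitrary Order and\\
Fast Rotations by a Fixed Number of Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the splitting proximal point algorithm for $N$ prox-convex functions with a common minimizer, when the components are visited in an arbitrary order. Its analysis rests on the ratio between the squared displacement after $n$ steps and the decrease of the squared distance to a solution. This ratio is at most $n$. For three orthogonal projections it is known to be unbounded, through examples of exponential length. We prove that it grows polynomially for every $N\ge3$, with an exponent between $1-200N^{-1/4}$ and $1-2/(N+3)$. In particular, a fixed number of projections can turn a vector through a right angle almost as efficiently as an unlimited number of them. Two sharp exponents follow, in the worst case over $N$. If every component is visited once in every $g$ steps, the iteration complexity under an error bound has exponent $2$ in $g$. For even components in a Hilbert space, waiting times $O(\log n)$ guarantee norm convergence, while waiting times $O(\log^{1+\varepsilon}n)$ do not, even for projections onto subspaces.
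\end{abstract}

\section{Introduction}

Many large optimization problems are solved by treating one component of the objective at a time. Convergence theory usually assumes that the components are visited cyclically or at random. Much less is known about the price of an irregular order, in which a component may have to wait for a long time.

We examine this question for the problem
\begin{equation}\label{main}
 \min_{x\in K}\ \sum_{i=1}^N f_i(x),
\end{equation}
where $K$ is a closed subset of a real Hilbert space and the functions $f_i:K\to\mathbb R$ are prox-convex in the sense of \cite{GL} and have a common minimizer $x^*$. Each step of the splitting proximal point algorithm applies the proximity operator of one $f_i$. The method of successive projections is a special case.

For convex components, the cyclic and random versions of the algorithm were analyzed by Bertsekas \cite{Ber} and Ba\v c\'ak \cite{Bac}, and recently without local compactness by Pischke \cite{Pis}. De Brito, Lara and Thang \cite{BLT} considered prox-convex components in permuted and random orders. These works use vanishing stepsizes and do not need a common minimizer. Among the directions proposed in \cite{BLT} are a complexity analysis and a treatment along the lines of the literature on alternating projections.

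In that literature the effect of the order is measured by the inequality
\begin{equation}\label{sakai}
 \|x_n-x_0\|^2\le A\,\bigl(\|x_0-x^*\|^2-\|x_n-x^*\|^2\bigr),
\end{equation}
which limits how far the iterates can travel without making progress. Let $A_N(n)$ be the least constant that is valid for all problems with $N$ components and all orders. The Cauchy--Schwarz inequality gives $A_N(n)\le n$, which is the estimate behind the classical rates for intermittent orders \cite{BB}. It has the right order when a new component is allowed at every step: projecting onto $n$ equally spaced lines turns a unit vector through a right angle and shortens it by only $O(1/n)$.

For fixed $N$ the same subspaces must be used again and again, and the problem is harder. Products of orthogonal projections always converge weakly \cite{AA}. Sakai \cite{Sak} proved \eqref{sakai} for them with $A$ independent of $n$ when the waiting times are bounded, and deduced norm convergence. Melo, da Cruz Neto and de Brito \cite{MCB} and Thimm \cite{Thi} extended norm convergence to large classes of orders, including almost every order. Kirchheim, Kopeck\'a and M\"uller \cite{KKM} obtained a constant for arbitrary orders that depends on the dimension. Paszkiewicz \cite{Pas}, with five subspaces, and Kopeck\'a and M\"uller \cite{KM}, with three, showed that norm convergence can fail, so that $A_3(n)$ is unbounded. In the simplified form of their construction \cite{KP}, turning a vector with loss $\delta$ takes a number of steps at least exponential in $1/\delta$. To our knowledge, no polynomial lower bound on $A_N(n)$ was known for any fixed $N$.

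Our main result (Theorem \ref{thm:main}) is that $\delta^{-O(1)}$ steps suffice with three subspaces, and that $\delta^{-1-\varepsilon}$ steps suffice with a number of subspaces that depends only on $\varepsilon$. Together with an upper bound for prox-convex functions (Theorem \ref{thm:upper}), it gives, for every $N\ge3$ and all large $n$,
\[
 \tfrac14\,n^{\kappa_N}\le A_N(n)\le C_N\,n^{1-\frac2{N+3}},
 \qquad \kappa_N>0,\quad \kappa_N\ge1-200N^{-1/4}.
\]

We draw two consequences. First, suppose that an error bound with constant $\rho$ holds and that no component waits more than $g$ steps. Then $O(\rho^2g^{2-2/(N+3)})$ steps halve the distance to the solutions, and a multiple of $\rho^2g^{2-\varepsilon}$ steps may be needed, with $N$ depending only on $\varepsilon$. Second, for even components, every order with waiting times $O(\log n)$ gives norm convergence, whereas products of projections with waiting times $O(\log^{1+\varepsilon}n)$ can diverge. The longest waiting times of a random order thus lie at the critical exponent.

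The paper is organized as follows. Section \ref{sec:2} collects the definitions and two elementary lemmas. Section \ref{sec:3} describes the algorithm and proves the positive results. Section \ref{sec:4} contains the main construction and the lower bounds, and Section \ref{sec:5} lists what remains open.

\section{Preliminaries and Basic Definitions}\label{sec:2}

All spaces are real Hilbert spaces, and a Euclidean space is one of finite dimension. A \emph{projection} is an orthogonal projection onto a closed linear subspace, possibly $\{0\}$. For a unit vector $u$, the projection onto $\mathbb Ru$ is denoted by $P_u$. If $C$ is self-adjoint on $\mathcal X$ and $0\le C\le I$, then (see \cite{Hal})
\begin{equation}\label{dilation}
 \widehat C:=\begin{pmatrix}C&(C-C^2)^{1/2}\\(C-C^2)^{1/2}&I-C\end{pmatrix}
\end{equation}
is a projection on $\mathcal X\oplus\mathcal X$. We identify $\mathcal X$ with the first summand.

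Let $K$ be nonempty and closed and fix $\beta>0$. For $h:K\to\mathbb R$, we write $\Prox_{\beta h}(K,z)$ for the set of minimizers of $h+\frac1{2\beta}\|\cdot-z\|^2$ on $K$.

\begin{definition}[see \cite{GL,BLT}]
The function $h$ is \emph{prox-convex} on $K$, with value $\alpha>0$, if for every $z\in K$ the set $\Prox_{\beta h}(K,z)$ is nonempty and each of its points $\bar x$ satisfies
\begin{equation}\label{pc}
 h(\bar x)-h(x)\le\frac\alpha\beta\langle\bar x-z,x-\bar x\rangle\qquad\text{for all }x\in K.
\end{equation}
\end{definition}

The property depends on $\beta$, which we keep fixed throughout. The following facts are known \cite{GL,BLT}.

\begin{lemma}\label{lem:prox}
If $h$ is prox-convex on $K$, then $T=\Prox_{\beta h}(K,\cdot)$ is single-valued and nonexpansive on $K$, its fixed points minimize $h$, and
\begin{equation}\label{three}
 \|Tz-x\|^2\le\|z-x\|^2-\|Tz-z\|^2+\frac{2\beta}\alpha\bigl(h(x)-h(Tz)\bigr),\qquad x,z\in K.
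\end{equation}
\end{lemma}

\begin{proof}
Adding \eqref{pc} for two pairs $(z,\bar x)$ and $(z',\bar x')$ gives $\|\bar x-\bar x'\|^2\le\langle z-z',\bar x-\bar x'\rangle$. At a fixed point the right side of \eqref{pc} vanishes. Expanding the inner product in \eqref{pc} gives \eqref{three}.
\end{proof}

\begin{example}\label{ex:dist}
Let $K$ be the closed unit ball, $\beta=1$, and $f_i=\dist(\cdot,M_i)$ for closed subspaces $M_i$. These functions are convex, even, $1$-Lipschitz and prox-convex with value $1$. On $K$, the proximity operator of $f_i$ is the projection onto $M_i$. All our lower bounds use problems of this form.
\end{example}

It will be easier to compute with reflections than with projections. Given projections $Q_1,\dots,Q_N$, which we call \emph{letters}, and a \emph{word} $r_1,\dots,r_n\in\{1,\dots,N\}$, the \emph{reflection path} from $y_0$ is defined by $y_k=(I-2Q_{r_k})y_{k-1}$. Its \emph{length} is $n$ and its \emph{cost} is
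\[
 \sum_{k=1}^n\|Q_{r_k}y_{k-1}\|^2=\frac14\sum_{k=1}^n\|y_k-y_{k-1}\|^2 .
\]
This way of charging a product of isometries is modeled on the Las Vegas query complexity of Belovs and Yolcu \cite{BY}. Projections follow a cheap reflection path closely.

\begin{lemma}\label{lem:shadow}
Let $(y_k)$ be a reflection path of length $n$ and cost $\mu$, with $\|y_0\|=1$. Put $x_0=y_0$ and $x_k=(I-Q_{r_k})x_{k-1}$. Then
\[
 \|x_n-y_n\|^2\le\mu\qquad\text{and}\qquad\langle x_n,y_n\rangle\ge1-2\mu .
\]
\end{lemma}

\begin{proof}
Let $a_k=Q_{r_k}x_{k-1}$ and $b_k=Q_{r_k}y_{k-1}$. The sum
$x_k-y_k=(I-Q_{r_k})(x_{k-1}-y_{k-1})+b_k$ is orthogonal. Taking squared norms and summing,
\[
 \|x_n-y_n\|^2+\sum_k\|a_k-b_k\|^2=\sum_k\|b_k\|^2=\mu .
\]
This gives the first claim and $\sum_k\|a_k\|^2\le4\mu$. The second follows from
$\langle x_k,y_k\rangle=\langle x_{k-1},y_{k-1}\rangle-\langle a_k,b_k\rangle$ and the Cauchy--Schwarz inequality.
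\end{proof}

\section{Splitting Proximal Point Algorithms}\label{sec:3}

Let $f_1,\dots,f_N$ be prox-convex on $K$ with value $\alpha$, and let $T_i=\Prox_{\beta f_i}(K,\cdot)$. We assume that the set $S$ of their common minimizers is nonempty. It is then the solution set of \eqref{main}.

\subsection{Arbitrary-order Version}

\paragraph{Method 1 (Arbitrary order).}
Choose $x_0\in K$ and labels $r_k\in\{1,\dots,N\}$, and set
\[
 x_k=T_{r_k}x_{k-1},\qquad k\ge1 .
\]
The \emph{waiting time} $g(n)$ is the least $g$ such that $r_{n+1},\dots,r_{n+g}$ include all $N$ labels.

\medskip
Fix $x^*\in S$ and put $d_k=x_k-x_{k-1}$ and $e_k=\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2$. By \eqref{three} with $x=x^*$,
\begin{equation}\label{energy}
 \|d_k\|^2+\frac{2\beta}\alpha\bigl(f_{r_k}(x_k)-f_{r_k}(x^*)\bigr)\le e_k ,
\end{equation}
and both terms on the left are nonnegative. Then \eqref{three} with $x=x_l$ gives
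\begin{equation}\label{same}
 \|x_k-x_l\|^2\le\|x_{k-1}-x_l\|^2+e_l\qquad\text{whenever }r_k=r_l .
\end{equation}
Both theorems of this section use Sakai's idea \cite{Sak} of comparing the orbit with a stretch that contains all labels and moves little.

\begin{theorem}\label{thm:upper}
There is a constant $C_N$, depending only on $N$, such that Method 1 satisfies
\[
 \|x_n-x_0\|^2\le C_N\,n^{1-\frac2{N+3}}\bigl(\|x_0-x^*\|^2-\|x_n-x^*\|^2\bigr)
\]
for every order, every $n\ge1$ and every $x^*\in S$.
\end{theorem}

\begin{proof}
We use only \eqref{same} and $\|d_k\|^2\le e_k$. If $e_1=\dots=e_n=0$ there is nothing to prove. Otherwise, by scaling, we may assume that $\sum_{k\le n}e_k=n$. Put $\omega_k=1+e_k$. For a set $F$ of indices write $\omega(F)=\sum_{k\in F}\omega_k$ and $\ell(F)=\sum_{k\in F}\|d_k\|$. For an interval $J$ of indices, let $\diam J$ be the diameter of $\{x_{k-1},x_k:k\in J\}$, with $\diam\emptyset=0$.

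Let $\theta_m=\frac{m+2}{m+3}$. We claim that there are constants $c_m$ such that
\begin{equation}\label{claim}
 \diam J\le c_m\bigl(\omega(J)^{\theta_m}+\ell(F)\bigr)
\end{equation}
whenever $F\subseteq J$ and $J\setminus F$ carries at most $m$ labels. The case $m=N$, $F=\emptyset$, $J=\{1,\dots,n\}$ proves the theorem, since then $\omega(J)=2n$ and $2\theta_N-1=1-\frac2{N+3}$.

For $m=0$ take $c_0=1$. Let $m\ge1$ and $J\neq\emptyset$, and put $\theta=\theta_{m-1}\ge\frac23$ and $\Lambda=\omega(J)^{\theta_m}\ge1$. Then $\omega(J)=\Lambda^{2-\theta}$. Let $F'=F\cup\{k\in J:\omega_k>\Lambda^\theta\}$. Since $\|d_k\|\le\omega_k^{1/2}$,
\begin{equation}\label{heavy}
 \ell(F')\le\ell(F)+\omega(J)\Lambda^{-\theta/2}\le\ell(F)+\Lambda .
\end{equation}
Cut $J$ into consecutive blocks, closing a block $B$ as soon as $\omega(B)\ge\Lambda$ or $\ell(B\cap F')\ge\Lambda^\theta$. The number of blocks is at most
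\[
 \omega(J)/\Lambda+\ell(F')/\Lambda^\theta+1\le\Lambda^{-\theta}\bigl(2\Lambda+\ell(F')\bigr).
\]
Let $j$ be the first index at which the current block has collected $m$ different labels outside $F'$. If there is no such index, let $j=\max J$. Truncate the block containing $j$ at $j$.

Put $\delta=(2c_{m-1}+1)\Lambda^\theta$. By induction, each block up to $j$, with its last index removed, has diameter at most $2c_{m-1}\Lambda^\theta$. Its last index $k$ either lies in $F'$ or satisfies $\|d_k\|\le\Lambda^\theta$. Summing over these blocks,
\begin{equation}\label{before}
 \diam\{k\in J:k\le j\}\le(2c_{m-1}+1)\bigl(2\Lambda+\ell(F')\bigr)+\ell(F').
\end{equation}

Suppose that $j<\max J$. Then $j\notin F'$, so the truncated block has diameter at most $\delta$. For $k\in J\setminus F'$ with $k>j$, it contains an index $l\notin F'$ with $r_l=r_k$. By \eqref{same},
\[
 \|x_k-x_j\|^2-\|x_{k-1}-x_j\|^2\le e_l+2\langle d_k,x_l-x_j\rangle\le\Lambda^\theta+2\delta\|d_k\|\le3\delta\omega_k .
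\]
A step with $k\in F'$ increases the distance to $x_j$ by at most $\|d_k\|$. Since $(\sqrt a+b)^2+a'\le(\sqrt{a+a'}+b)^2$ for nonnegative $a,a',b$, induction on $k$ gives
\[
 \|x_k-x_j\|\le\sqrt{3\delta\,\omega(J)}+\ell(F')=\sqrt{6c_{m-1}+3}\;\Lambda+\ell(F'),\qquad k\in J,\ k>j .
\]
Together with \eqref{heavy} and \eqref{before}, this proves \eqref{claim}.
\end{proof}

\begin{corollary}\label{cor:rate}
Suppose that $g(n)\le g$ for all $n$ and that
\begin{equation}\label{eb}
 \dist(x,S)\le\rho\,\max_i\|x-T_ix\|\qquad\text{for all }x\in K .
\end{equation}
Then, for all $n\ge0$,
\[
 \dist(x_{n+g},S)^2\le\Bigl(1-\frac1{4C_N\rho^2g^{1-2/(N+3)}}\Bigr)\dist(x_n,S)^2 .
\]
\end{corollary}

\begin{proof}
We may take $n=0$. Each label $i$ equals $r_k$ for some $k\le g$, and nonexpansiveness gives $\|x_0-T_ix_0\|\le\|x_0-x_k\|+\|x_{k-1}-x_0\|$. By \eqref{eb} and Theorem \ref{thm:upper},
\[
 \dist(x_0,S)^2\le4C_N\rho^2g^{1-\frac2{N+3}}\bigl(\|x_0-x^*\|^2-\dist(x_g,S)^2\bigr).
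\]
Take the infimum over $x^*\in S$.
\end{proof}

\subsection{Logarithmic Waiting Times and Random Orders}

In infinite dimensions even the alternating order need not give norm convergence for general convex sets \cite{Hun}. We therefore assume symmetry, and exploit it as Bruck \cite{Bru} did for gradient flows. For symmetric sets and bounded waiting times, see \cite{BK}.

\begin{theorem}\label{thm:log}
Suppose that $0\in K=-K$ and that every $f_i$ is even. If $g(n)=O(\log n)$, then Method 1 converges in norm to a point of $S$.
\end{theorem}

\begin{proof}
By symmetry $T_i0=-T_i0$, so $0\in S$ by Lemma \ref{lem:prox}. Take $x^*=0$. Then $\|x_k\|$ decreases and $\sum_k e_k<\infty$. From \eqref{three} with $x=-x_l$ and \eqref{energy},
\begin{equation}\label{mirror}
 \|x_k+x_l\|^2\le\|x_{k-1}+x_l\|^2+e_l\qquad\text{whenever }r_k=r_l .
\end{equation}
Put
\[
 E_j=\sum_{2^j<k\le2^{j+1}}e_k,\qquad b_j=\sum_{i=0}^j2^{(i-j)/2}E_i^{1/2}.
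\]
Then $E_j\le b_j^2$ and $\sum_{k=2}^{2^{j+1}}\|d_k\|\le2^{j/2}b_j$. Young's convolution inequality gives $\sum_jb_j^2<\infty$, and hence $\liminf_j jb_j^2=0$.

Choose an integer $c$ such that, for large $j$, any $cj$ consecutive indices in $(2^j,2^{j+1}]$ carry all labels. There are at least $2^j/(2cj)$ disjoint windows of this length. On one of them the $e_k$ add up to at most $\eta:=2cj\,b_j^2\,2^{-j}$. Let $m=m_j$ be its last index. Every $l$ in this window satisfies $e_l\le\eta$ and $\|x_l-x_m\|\le\sqrt{cj\eta}$. Choosing such an $l$ with $r_l=r_k$ in \eqref{mirror}, we obtain
\[
 \|x_k+x_m\|^2-\|x_{k-1}+x_m\|^2\le\eta+2\sqrt{cj\eta}\,\|d_k\|.
\]
For $1\le a<m$, summation over $a<k\le m$ yields $4\|x_m\|^2-\|x_a+x_m\|^2\le7cj\,b_j^2$. By the parallelogram law,
\[
 \|x_a-x_{m_j}\|^2\le2\bigl(\|x_a\|^2-\|x_{m_j}\|^2\bigr)+7cj\,b_j^2 .
\]
Let $j\to\infty$ along a subsequence with $jb_j^2\to0$. For all $a'\ge a$ we get
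$\|x_a-x_{a'}\|^2\le8(\|x_a\|^2-\lim_k\|x_k\|^2)$, so $(x_k)$ converges. Since $d_k\to0$ and every label occurs infinitely often, the limit is fixed by every $T_i$ and belongs to $S$.
\end{proof}

\begin{remark}
For independent uniform labels, $\mathbb P(g(n)>g)\le Ne^{-g/N}$. Hence $g(n)=O(\log n)$ almost surely, by the Borel--Cantelli lemma. A single set of orders of full measure therefore works for all even prox-convex problems. For projections onto subspaces, such a set was found in \cite{MCB}.
\end{remark}

\section{Worst-Case Examples}\label{sec:4}

\subsection{Cheap Reflection Paths with Few Letters}

\begin{definition}
An \emph{inverter} consists of a Euclidean space $\mathcal X$, a unit vector $u$, finitely many letters $Q_i$ on $\mathcal X$, and a word whose reflection path leads from $u$ to $-u$. Its length and cost are those of this path. A letter is \emph{coupled} if $Q_iu\ne0$. The \emph{coupling} of the inverter is $\max_i\|Q_iu\|$.
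\end{definition}

We look for inverters of length $n$ and cost close to $1/n$ with a bounded number of letters. They will be assembled from two classical examples. The first is the reflection form of the chain of lines mentioned in the introduction (see \cite{AV,Pas}). It is cheap but needs many letters.

\begin{example}\label{ex:zeno}
In $\mathbb R^2$ let $y_j=(\cos\frac{\pi j}k,\sin\frac{\pi j}k)$ for $0\le j\le k$, and let $Q_j$ project onto $\mathbb R(y_j-y_{j-1})$. This is an inverter with $k$ letters, length $k$ and cost $k\sin^2\frac\pi{2k}\le3/k$.
\end{example}

The second accumulates the geometric phase of a small square \cite{Pan}. It is slow, but it has four letters and small coupling.

\begin{example}\label{ex:rotor}
Let $m\ge1$ be an integer and $\phi=\pi/(8m)$. In $\mathbb C^2$, regarded as $\mathbb R^4$, consider the unit vectors
\[
 y_k=\frac{e^{\mathrm ik\phi}}{\sqrt{\cos\phi+\sin\phi}}\Bigl(\sqrt{\cos\phi},\,(-\mathrm i)^k\sqrt{\sin\phi}\Bigr).
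\]
The Hermitian product of $y_k$ and $y_{k-1}$ is the real number $1/(\cos\phi+\sin\phi)$. Thus $\|y_k-y_{k-1}\|^2\le2\phi$, and the projection $Q_k$ onto $\mathbb C(y_k-y_{k-1})$ satisfies $(I-2Q_k)y_{k-1}=y_k$. Since $y_{k+4}=e^{4\mathrm i\phi}y_k$, we have $Q_{k+4}=Q_k$. The vector $y_{4m}=\mathrm iy_0$ is orthogonal to $y_0$ in $\mathbb R^4$, and $y_{8m}=-y_0$.

We obtain an inverter with four letters, length $8m$ and cost at most $\pi/2<2$. Each letter is used within the next four steps, so
\begin{equation}\label{rotor}
 \|Q_ky_l\|^2\le\bigl(\tfrac72\sqrt{2\phi}\bigr)^2\le10/m\qquad\text{for all }k,l .
\end{equation}
\end{example}

An inverter can carry out any other reflection at a proportional cost.

\begin{lemma}\label{lem:lift}
Consider an inverter of cost $\mu$ on $\mathcal X$, and a projection $D$ on a space $\mathcal Y$. Replace every coupled letter $Q_i$ by $Q_i\otimes D$, and every other letter by $Q_i\otimes D$ or by $Q_i\otimes I$. Then, for every $x\in\mathcal Y$, the word leads from $u\otimes x$ to $u\otimes(I-2D)x$ at cost $\mu\|Dx\|^2$.
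\end{lemma}

\begin{proof}
All new letters annihilate $u\otimes(I-D)x$. If $(y_k)$ is the path of the inverter, the new path is $y_k\otimes Dx+u\otimes(I-D)x$.
\end{proof}

If every step of one inverter is carried out by another in this way, lengths and costs multiply, but the number of letters grows. The next proposition is the key step. When the inverter that carries out the steps has small coupling, $q^2$ letters can be replaced by a multiple of $q$ letters, and the coupling does not deteriorate.

\begin{proposition}\label{prop:comp}
Let $\Gamma$ and $\Gamma'$ be inverters whose parameters are bounded by the first two rows of the following table, where $0<s\le1$. Then there is an inverter $\Gamma''$ whose parameters are bounded by the third row.
\[
\begin{array}{c|ccccc}
 &\text{letters}&\text{coupled letters}&\text{coupling}&\text{length}&\text{cost}\\\hline
 \Gamma&N&t&s&n&\mu\\
 \Gamma'&q^2&q&1&n'&\mu'\\
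 \Gamma''&N+(2t+1)q&t+1&s&5nn'&\mu(2\mu'+s^2n')
\end{array}
\]
\end{proposition}

\begin{proof}
Let $\Gamma$ have space $\mathcal X$, vector $u$ and letters $Q_i$. Let $\Gamma'$ have space $\mathcal X'$ and vector $u'$. After adding zero letters, arrange the letters of $\Gamma'$ in an array $(Q'_{ab})_{1\le a,b\le q}$ with all coupled letters in the row $a=1$. Put $Z_1=I$ and $Z_a=I-P_{u'}$ for $a\ge2$, so that $Q'_{ab}Z_a=Z_aQ'_{ab}=Q'_{ab}$.

\medskip\noindent\emph{Step 1: separating rows from columns.}
Let $\mathcal Y$ be the orthogonal sum of $q+1$ copies of $\mathcal X'$, numbered $0,\dots,q$. Identify $\mathcal X'$ with copy $0$, and let $\iota_a$ be the embedding onto copy $a$. Define isometries $G_a:\mathcal X'\to\mathcal Y$ and projections $\Pi_b$ on $\mathcal Y$ by
\[
 G_ax=(I-Z_a)x+\sqrt{1-s^2}\,Z_ax+s\,\iota_aZ_ax,\qquad
 \Pi_b=0\oplus Q'_{1b}\oplus\dots\oplus Q'_{qb}.
\]
Then
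\begin{equation}\label{address}
 \Pi_bG_a=s\,\iota_aQ'_{ab}.
\end{equation}
Let $D_a$ be the projection of $\mathcal Y$ onto $\{x-G_ax:x\in\mathcal X'\}$. The form $\langle x,G_ay\rangle$ is symmetric on $\mathcal X'$, so $\langle x-G_ax,y+G_ay\rangle=0$ for $x,y\in\mathcal X'$. Hence $I-2D_a$ interchanges $x$ and $G_ax$, and
\begin{equation}\label{dress}
 \|D_ax\|^2=\|D_aG_ax\|^2=\tfrac14\|x-G_ax\|^2\le\tfrac12s^2\|Z_ax\|^2,\qquad x\in\mathcal X'.
\end{equation}

\medskip\noindent\emph{Step 2: the new letters.}
On $\mathcal X$ put $P_u^\perp=I-P_u$ and $\Theta=sP_u+P_u^\perp$. Since $\|Q_iu\|\le s$,
\[
 \|Q_i\Theta^{-1}h\|\le|\langle h,u\rangle|+\|P_u^\perp h\|\le\sqrt2\,\|h\|,\qquad h\in\mathcal X .
\]
Thus $H_i=\frac12\Theta^{-1}Q_i\Theta^{-1}$ satisfies $0\le H_i\le I$, and $\widehat H_i$ is defined by \eqref{dilation}.

The space of $\Gamma''$ is $(\mathcal X\oplus\mathcal X)\otimes\mathcal Y$, and its unit vector is $u\otimes u'$. Operators on $\mathcal X$, including $P_u^\perp$, are extended by zero to the second summand. Define the projections
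\[
 V_a=P_u\otimes G_aG_a^*+P_u^\perp\otimes I .
\]
The letters of $\Gamma''$ are the following, with $1\le a,b\le q$:
\[
 Q_i\otimes I\ \ (Q_i\text{ not coupled}),\qquad
 Q_i\otimes D_a\ \text{ and }\ \widehat H_i\otimes\Pi_b\ \ (Q_i\text{ coupled}),\qquad I-V_a .
\]
There are at most $N+(2t+1)q$ of them. We have $\Pi_bu'=0$ for all $b$, and $D_au'=0$ for $a\ge2$ by \eqref{dress}. Moreover,
\[
 \|(I-V_a)(u\otimes u')\|^2=1-\|G_a^*u'\|^2=s^2\|Z_au'\|^2 .
\]
So only $I-V_1$ and the letters $Q_i\otimes D_1$ can be coupled, and the coupling is at most $s$.

\medskip\noindent\emph{Step 3: one reflection inside the range of $G_a$.}
Fix $a$ and $b$. In the word of $\Gamma$, replace each letter $Q_i$ that is not coupled by $Q_i\otimes I$. Replace each coupled letter $Q_i$ by the three letters
\[
 B,\quad I-V_a,\quad B,\qquad\text{where }B=\widehat H_i\otimes\Pi_b .
\]
We claim that, for every $x\in\mathcal X'$, this word leads from $u\otimes G_ax$ to $u\otimes G_a(I-2Q'_{ab})x$ at cost at most $2\mu\|Q'_{ab}x\|^2$.

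Put $y=Q'_{ab}x$, $z=\iota_ay$ and $\zeta=u\otimes G_a(x-y)$. For $h\in\mathcal X$ let
\[
 Jh=P_uh\otimes G_ay+P_u^\perp h\otimes z .
\]
Then $\|Jh\|=\|y\|\,\|h\|$, and $V_a$ fixes $Jh$ and $\zeta$. The path starts at $\zeta+Ju$, and the desired endpoint is $\zeta-Ju$. It therefore suffices to show that the replacement of $Q_i$ leads from $\zeta+Jh$ to $\zeta+J(I-2Q_i)h$ at cost at most $2\|JQ_ih\|^2$. If $Q_i$ is not coupled, this follows from $(Q_i\otimes I)(\zeta+Jh)=Q_ih\otimes z=JQ_ih$.

Let $Q_i$ be coupled. By \eqref{address}, $B\zeta=0$ and $(I\otimes\Pi_b)Jh=\Theta h\otimes z$. Since $G_a^*z=sy$, we also have $V_a\bigl((h_1,h_2)\otimes z\bigr)=J\Theta h_1$ for all $h_1,h_2\in\mathcal X$. Consequently,
\begin{equation}\label{half}
 V_aBJh=J\Theta H_i\Theta h=\tfrac12JQ_ih\qquad\text{for all }h\in\mathcal X .
\end{equation}
Write $\zeta+Jh=\xi_0+\xi_1$ with $\xi_1=JQ_ih$. Both parts are fixed by $V_a$, and \eqref{half} gives $V_aB\xi_0=0$ and $V_aB\xi_1=\frac12\xi_1$. Taking inner products with $\xi_0$ and $\xi_1$, respectively, we find $B\xi_0=0$ and $\|B\xi_1\|^2=\frac12\|\xi_1\|^2$. Moreover, $\xi_2=(I-2B)\xi_1$ satisfies $V_a\xi_2=0$. The three reflections therefore act as
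\[
 \xi_0+\xi_1\ \longmapsto\ \xi_0+\xi_2\ \longmapsto\ \xi_0-\xi_2\ \longmapsto\ \xi_0-\xi_1 ,
\]
at cost $(\frac12+1+\frac12)\|\xi_1\|^2$. The claim follows.

\medskip\noindent\emph{Step 4: the new word.}
Replace each letter $Q'_{ab}$ in the word of $\Gamma'$ by three words: that of Lemma \ref{lem:lift} for $\Gamma$ and $D_a$, that of Step 3, and the first one again. For a unit vector $x\in\mathcal X'$ they act as
\[
 u\otimes x\ \longmapsto\ u\otimes G_ax\ \longmapsto\ u\otimes G_a(I-2Q'_{ab})x\ \longmapsto\ u\otimes(I-2Q'_{ab})x .
\]
Their total length is at most $5n$. By \eqref{dress}, their total cost is at most $\mu(2\|Q'_{ab}x\|^2+s^2)$. Summing along the path of $\Gamma'$, which ends at $-u'$, completes the proof.
\end{proof}

Small coupling has a price in length. Since Proposition \ref{prop:comp} preserves it, the price can be shared among many compositions. For an integer $q\ge1$ and reals $L,W\ge0$, say that an inverter has \emph{type} $(q,L,W)$ if it has at most $q^2$ letters, at most $q$ coupled letters, length at most $2^{L+W}$ and cost at most $2^{-L+W}$. The number $W$ measures the waste relative to Example \ref{ex:zeno}.

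\begin{lemma}\label{lem:power}
Let $p,\tilde q$ be positive integers with $(p+4)^2q\le\tilde q^{\,2}$. If there is an inverter of type $(q,L,W)$, then there is one of type $(\tilde q,\,pL,\,pW+2L+10p)$.
\end{lemma}

\begin{proof}
Put $s=2^{-L}$ and start from Example \ref{ex:rotor} with $m=\lceil10\cdot4^L\rceil$. It has four letters, coupling at most $s$, length at most $2^{7+2L}$ and cost at most $2$. Apply Proposition \ref{prop:comp} $p$ times, always with the given inverter as $\Gamma'$ and with the latest result as $\Gamma$. We obtain at most $p+4\le\tilde q$ coupled letters, and at most
\[
 4+q\sum_{t=4}^{p+3}(2t+1)\le(p+4)^2q
\]
letters. The length is at most $2^{7+2L}(5\cdot2^{L+W})^p$. Since $s^22^{L+W}=2^{-L+W}$, the cost is at most $2\,(3\cdot2^{-L+W})^p$. These bounds give the stated type.
\end{proof}

The lemma essentially takes the square root of the number of letters and adds only about $2/p$ to $W/L$. We now iterate it so that these losses have a small sum.

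\begin{proposition}\label{prop:fast}
Let $\lambda\ge4$ be an integer. For every sufficiently large real $n$ there is an inverter with at most $2^{14}\lambda^4$ letters, length at most $n$ and cost at most $n^{-1+8/\lambda}$.
\end{proposition}

\begin{proof}
For $j\ge0$ put
\[
 p_j=\lambda(j+1)^2,\qquad q_j=64\lambda^2\cdot16^j\cdot2^{2^j}.
\]
Since $p_j+4\le2\lambda4^j$, we have $(p_j+4)^2q_{j+1}\le q_j^2$. Also $q_0^2=2^{14}\lambda^4$.

Define $L_0$ by $2^{(1+4/\lambda)L_0}=n$, and put $L_{j+1}=L_j/p_j$. Let $h$ be the least index with $L_h\le2^h$. As $n\to\infty$ we have $h\to\infty$, and hence
\[
 L_h>\frac{2^{h-1}}{\lambda h^2}\longrightarrow\infty .
\]
Example \ref{ex:zeno} with $k=\lceil2^{L_h}\rceil\le q_h$ has type $(q_h,L_h,2)$. Apply Lemma \ref{lem:power} with $p=p_{h-1},\dots,p_0$ in turn. It gives inverters of types $(q_j,L_j,W_j)$, where $W_h=2$ and
\[
 \frac{W_j}{L_j}=\frac{W_{j+1}}{L_{j+1}}+\frac2{p_j}+\frac{10}{L_{j+1}} .
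\]
As $L_j\ge2L_{j+1}$, summation yields
\[
 \frac{W_0}{L_0}\le\frac{\pi^2}{3\lambda}+\frac{22}{L_h}\le\frac4\lambda
\]
for large $n$. The last inverter has length at most $n$ and cost at most $2^{-(1-4/\lambda)L_0}\le n^{-1+8/\lambda}$.
\end{proof}

\subsection{Fast Rotations by Projections}

To pass to three subspaces we use the separation of scales from \cite{Pas,KM,KP}. There it is applied to a growing number of subspaces. For a fixed number, its overhead is polynomial.

\begin{lemma}\label{lem:three}
Let $P_1,\dots,P_M$ be projections on a Euclidean space $\mathcal X$, let $R\ge2$ be an integer, and put $c=(2M+2)^2+1$. There are an isometry $G$ of $\mathcal X$ into a Euclidean space, three projections on that space, and products $w_1,\dots,w_M$ of them with at most $R^c$ factors each, such that $\|w_jG-GP_j\|\le4/R$ for all $j$.
\end{lemma}

\begin{proof}
Put $Q_j=I-P_j$ and $\epsilon_j=R^{-2(M+1-j)}$. Define an isometry into $\mathcal Y=\mathcal X^{M+1}$, with summands numbered $0,\dots,M$, by
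\[
 Gx=\Bigl(\bigl(I-\textstyle\sum_j\epsilon_jQ_j\bigr)^{1/2}x,\ \sqrt{\epsilon_1}\,Q_1x,\ \dots,\ \sqrt{\epsilon_M}\,Q_Mx\Bigr).
\]
Let $X_j$ be the projection that deletes the summands $1,\dots,j$. Then $G^*X_jG=I-\sum_{i\le j}\epsilon_iQ_i$ is within $2\epsilon_j/R^2$ of $I-\epsilon_jQ_j$. With $m_j=R/\epsilon_j\le R^{2M+1}$ we get
\[
 \|(G^*X_jG)^{m_j}-P_j\|\le2/R+e^{-R}\le3/R .
\]

Put $R'=R^{2M+2}$. Let $C$ act on $\mathcal Y$ as the identity on summand $0$ and as the scalar $1-(R')^{-2i}$ on summand $i\ge1$. With $k_j=(R')^{2j+1}$ we have $\|C^{k_j}-X_j\|\le1/R'$. On $\mathcal Y\oplus\mathcal Y$ take the three projections $X=I\oplus0$, $Y=\widehat C$ and $Z=GG^*\oplus0$, and put $w_j=(Z(XY)^{k_j})^{m_j}$. Then $w_jG=G(G^*C^{k_j}G)^{m_j}$, which is within $m_j/R'+3/R\le4/R$ of $GP_j$. The number of factors is at most $3k_jm_j\le R^c$.
\end{proof}

We can now prove the main result.

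\begin{theorem}\label{thm:main}
For every $N\ge3$ there is $\kappa_N>0$, with $\kappa_N\ge1-200N^{-1/4}$, such that the following holds for all sufficiently large $n$. There are projections $P_1,\dots,P_N$ on a Euclidean space, orthonormal vectors $v,v'$ and labels $r_1,\dots,r_n$ with
\[
 \langle P_{r_n}\cdots P_{r_1}v,\ v'\rangle\ge1-n^{-\kappa_N}.
\]
Consequently $A_N(n)\ge\frac14n^{\kappa_N}$, already for the problems of Example \ref{ex:dist}.
\end{theorem}

\begin{proof}
A shorter product can be extended by repeating its last factor, and unused projections can be added. So it suffices to use at most $N$ projections and at most $n$ factors.

Take the inverter of Proposition \ref{prop:fast}, and let $\mu$ be its cost. Apply Lemma \ref{lem:lift} with the projection $D$ of $\mathbb R^2$ onto $\mathbb R(1,-1)$. This gives a reflection path from $v=u\otimes(1,0)$ to $v'=u\otimes(0,1)$ of cost $\mu/2$. By Lemma \ref{lem:shadow}, the projections onto the kernels of its letters satisfy
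\begin{equation}\label{many}
 \langle P_{r_n}\cdots P_{r_1}v,v'\rangle\ge1-\mu\ge1-n^{-1+8/\lambda}.
\end{equation}
If $N>200^4$, choose $\lambda=\lfloor N^{1/4}/12\rfloor\ge16$. Then $2^{14}\lambda^4\le N$ and $8/\lambda\le200N^{-1/4}$, so $\kappa_N=1-8/\lambda$ works.

For the other values of $N$ it suffices to find some $\kappa_3>0$. Use \eqref{many} with $\lambda=16$, hence with $M=2^{30}$ projections, and with length $m$. Apply Lemma \ref{lem:three} with $R=4m^2$, and replace each factor $P_j$ by $w_j$. The result is a product $w$ of three projections with at most $m(4m^2)^c$ factors. The errors add up to at most $4m/R$, so
\[
 \langle wGv,Gv'\rangle\ge1-m^{-1/2}-m^{-1}.
\]
Taking the largest $m$ with $m(4m^2)^c\le n$ shows that any positive $\kappa_3<1/(4c+2)$ works.

Finally, let $x_0=v$ and $x_n=P_{r_n}\cdots P_{r_1}v$. For large $n$ we have $\|x_n-x_0\|^2\ge\langle x_n,v'\rangle^2\ge\frac12$ and $\|x_0\|^2-\|x_n\|^2\le2n^{-\kappa_N}$. This gives the bound on $A_N(n)$.
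\end{proof}

\begin{remark}
Two projections do not suffice. After repetitions are deleted their order is periodic, and Sakai's inequality applies. Also, each subspace may be replaced by the span of the iterates with its label, without changing the orbit. The orbit and the subspaces then lie in a space of dimension at most $n+1$. So for every $N\ge3$ the constant in \cite{KKM} must grow at least polynomially with the dimension.
\end{remark}

\subsection{Sharpness of the Conditions on the Order}

The first consequence is that the exponent of $g$ in Corollary \ref{cor:rate} must tend to $1$ as $N$ grows.

\begin{theorem}\label{thm:delay}
For every $\varepsilon\in(0,1)$ there is $N$ with the following property. For all sufficiently large integers $g$ and all $\rho\ge\sqrt2$, there are a finite-dimensional problem as in Example \ref{ex:dist}, with at most $N$ components and $S=\{0\}$, which satisfies \eqref{eb}, a unit vector $x_0$, and an order of period $g$ containing all labels, such that
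\[
 \|x_{kg}\|\ge\Bigl(1-\frac1{\rho^2g^{1-\varepsilon}}\Bigr)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $\lambda>8/\varepsilon$. For large $g$, Proposition \ref{prop:fast} gives an inverter of length at most $g/2-1$ and cost $\mu\le\frac14g^{-1+\varepsilon}$. Discard its unused letters. Put
\[
 v_\pm=u\otimes\bigl(\sqrt{1-\rho^{-2}},\,\pm\rho^{-1}\bigr),
\]
and apply Lemma \ref{lem:lift} with the projection of $\mathbb R^2$ onto the second axis. The word leads from $v_\pm$ to $v_\mp$ at cost $\mu/\rho^2$.

As subspaces take the kernels of the new letters and the two lines $\mathbb Rv_\pm$. Since $\|P_{v_+}+P_{v_-}\|=1+\langle v_+,v_-\rangle=2-2\rho^{-2}$,
\[
 \dist(x,\mathbb Rv_+)^2+\dist(x,\mathbb Rv_-)^2\ge2\rho^{-2}\|x\|^2 .
\]
Hence $S=\{0\}$ and \eqref{eb} holds. Start at $x_0=v_+$. One period consists of the word, the line $\mathbb Rv_-$, the word again, and the line $\mathbb Rv_+$, the last repeated until the period has length $g$. By Lemma \ref{lem:shadow}, one period multiplies $v_+$ by at least $(1-2\mu/\rho^2)^2\ge1-4\mu/\rho^2$.
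\end{proof}

The second consequence is that the power of the logarithm in Theorem \ref{thm:log} cannot be increased.

\begin{theorem}\label{thm:div}
For every $\varepsilon>0$ there are finitely many closed subspaces of a separable Hilbert space, a unit vector $x_0$ and an order with $g(n)=O(\log^{1+\varepsilon}n)$ for which the successive projections of $x_0$ do not converge in norm.
\end{theorem}

\begin{proof}
Choose $\lambda$ with $(1+\varepsilon)(1-8/\lambda)>1$ and put $M=2^{14}\lambda^4$. Let $j_0$ be large. For $l\ge j_0-1$, Proposition \ref{prop:fast} gives inverters $\Gamma_l$ of length at most $l^{1+\varepsilon}$ whose costs satisfy $\sum_l\mu_l<\infty$. We discard unused letters and append zero letters to the word, so that $\Gamma_l$ has exactly $M$ letters $Q_i^{(l)}$, all of which occur. This adds at most $M$ to the length. Embed the spaces of all $\Gamma_l$ in $\ell^2$ with a common unit vector $u$, and extend the letters by zero.

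Let $\mathcal Y$ have an orthonormal basis $\{v_l,v_l',v_l'':l\ge j_0-1\}$, and let $\mathcal Y_l$ be the span of $v_l,v_{l+1},v_l',v_l''$. Place Example \ref{ex:rotor} with $m=2^l$ in $\mathcal Y_l$, so that its first $4m$ steps lead from $v_l$ to $v_{l+1}$. We call these steps the $l$-th arc. Denote its four letters, extended by zero, by $D_{l,1},\dots,D_{l,4}$.

Let $y$ be a point of the $j$-th arc, with $j\ge j_0$. Its projections onto $\mathcal Y_{j-1}$ and $\mathcal Y_{j+1}$ are $\langle y,v_j\rangle v_j$ and $\langle y,v_{j+1}\rangle v_{j+1}$. By \eqref{rotor},
\begin{equation}\label{arcs}
 \|D_{l,c}y\|^2\le20\cdot2^{-j}\ \text{ if }|l-j|\le1,\qquad D_{l,c}y=0\ \text{ if }|l-j|\ge2 .
\end{equation}
On $\ell^2\otimes\mathcal Y$ consider the $12M$ letters
\[
 Q_{\nu,c,i}=\sum_{l\equiv\nu\ (\mathrm{mod}\ 3)}Q_i^{(l)}\otimes D_{l,c},\qquad0\le\nu\le2,\quad1\le c\le4,\quad1\le i\le M .
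\]
They are projections, because the spaces $\mathcal Y_l$ in each sum are mutually orthogonal.

By \emph{running} $(l,c)$ we mean applying the word of $\Gamma_l$ in the letters $Q_{\nu,c,i}$ with $\nu\equiv l$. Let $|l-j|\le1$ and start from $u\otimes y$. By \eqref{arcs} and orthogonality, the summands with index different from $l$ annihilate the whole path in the proof of Lemma \ref{lem:lift}. The run therefore leads to $u\otimes(I-2D_{l,c})y$ at cost at most $20\cdot2^{-j}\mu_l$. For the same reason, a second run returns to $u\otimes y$ at the same cost.

We now traverse the arcs $j=j_0,j_0+1,\dots$, spending one round on each step. A round first runs each of the twelve pairs $(l,c)$ with $|l-j|\le1$ twice in a row. It then runs the pair $(j,c)$ that makes the next step of the arc. Each round consists of $25$ runs, contains all $12M$ letters and has length $O(j^{1+\varepsilon})$. The $j$-th arc takes $4\cdot2^j$ rounds, so the total cost is at most
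\[
 2000\sum_{j\ge j_0}\max\{\mu_{j-1},\mu_j,\mu_{j+1}\}\le\tfrac14
\]
if $j_0$ is large enough. An index $n$ belonging to an arc $j>j_0$ satisfies $n\ge2^j$. Hence $g(n)=O(\log^{1+\varepsilon}n)$.

Project onto the kernels of the letters in this order, starting from $x_0=u\otimes v_{j_0}$. By Lemma \ref{lem:shadow}, the iterate at the beginning of the $j$-th arc is within $\frac12$ of $u\otimes v_j$. These vectors are orthonormal, so the iterates do not form a Cauchy sequence.
\end{proof}

\section{Conclusions}\label{sec:5}

Fixing the number of components gives little protection against an irregular order. The constant in \eqref{sakai} grows polynomially as soon as $N\ge3$, and its exponent tends to $1$ as $N$ grows. In the worst case over $N$, this identifies the exponent $2$ for the dependence of the iteration complexity on the waiting time, and the exponent $1$ for the power of $\log n$ that guarantees norm convergence for even components.

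We have not determined the exponent for an individual $N$. Its distance from $1$ lies between $2/(N+3)$ and $200N^{-1/4}$, and our value of $\kappa_3$ is very small. The positive results also assume a common minimizer and a constant stepsize. They do not cover inconsistent problems with vanishing stepsizes, as considered in \cite{BLT}.

\begin{thebibliography}{99}

\bibitem{AV} Y. Aharonov, M. Vardi, Meaning of an individual ``Feynman path'', \emph{Phys. Rev. D} 21 (1980), 2235--2240.

\bibitem{AA} I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, \emph{Acta Sci. Math. (Szeged)} 26 (1965), 239--244.

\bibitem{Bac} M. Ba\v c\'ak, Computing medians and means in Hadamard spaces, \emph{SIAM J. Optim.} 24 (2014), 1542--1566.

\bibitem{BB} H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.

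\bibitem{BY} A. Belovs, D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.

\bibitem{Ber} D. P. Bertsekas, Incremental proximal methods for large scale convex optimization, \emph{Math. Program.} 129 (2011), 163--195.

\bibitem{BK} P. A. Borodin, E. Kopeck\'a, Convergence of remote projections onto convex sets, arXiv:2312.17574.

\bibitem{BLT} J. de Brito, F. Lara, T. V. Thang, Splitting proximal point algorithms for the sum of prox-convex functions, arXiv:2601.06970.

\bibitem{Bru} R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, \emph{J. Funct. Anal.} 18 (1975), 15--26.

\bibitem{GL} S.-M. Grad, F. Lara, An extension of the proximal point algorithm beyond convexity, \emph{J. Global Optim.} 82 (2022), 313--329.

\bibitem{Hal} P. R. Halmos, Two subspaces, \emph{Trans. Amer. Math. Soc.} 144 (1969), 381--389.

\bibitem{Hun} H. S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

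\bibitem{KKM} B. Kirchheim, E. Kopeck\'a, S. M\"uller, Monotone curves, \emph{Math. Ann.} 351 (2011), 81--93.

\bibitem{KM} E. Kopeck\'a, V. M\"uller, A product of three projections, \emph{Studia Math.} 223 (2014), 175--186.

\bibitem{KP} E. Kopeck\'a, A. Paszkiewicz, Strange products of projections, \emph{Israel J. Math.} 219 (2017), 271--286.

\bibitem{MCB} \'I. D. L. Melo, J. X. da Cruz Neto, J. M. M. de Brito, Strong convergence of alternating projections, \emph{J. Optim. Theory Appl.} 194 (2022), 306--324.

\bibitem{Pan} S. Pancharatnam, Generalized theory of interference, and its applications, \emph{Proc. Indian Acad. Sci. A} 44 (1956), 247--262.

\bibitem{Pas} A. Paszkiewicz, The Amemiya--Ando conjecture falls, arXiv:1203.3354.

\bibitem{Pis} N. Pischke, Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805.

\bibitem{Sak} M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, \emph{Appl. Anal.} 59 (1995), 109--120.

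\bibitem{Thi} D. K. Thimm, Most iterations of projections converge, arXiv:2311.04663.

\end{thebibliography}
\end{document}
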